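\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{theoremA}{Theorem A}

\newcommand{\PC}{\mathbb{P}_{\mathcal{C}}}
\newcommand{\EC}{\mathbb{E}_{\mathcal{C}}}
\newcommand{\Perr}{P_{\mathrm{error}}(\mathcal{C})}
\newcommand{\AWTC}{\mathrm{AWTC}_{p,r}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A Short Proof that Pseudolinear Codes Achieve Capacity on the Less Noisy Adversarial Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the binary \textit{adversarial wiretap channel}, an adversary inspects a fraction $r$ of the transmitted bits and then flips at most a fraction $p<1/2$. Ruzomberka, Nikbakht, Brinton and Poor showed that random \textit{pseudolinear codes} have small average error on this channel at any rate $R=1-H_2(p)-\epsilon>r$, provided that their independence parameter $k$ is at least a constant multiple of $1/\epsilon$.

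We prove their theorem by counting one family of tuples and applying Markov's inequality once. The argument works for every $k\geq4$, however small $\epsilon>0$ is, which answers a question of theirs. For large blocklength $n$ it recovers their bound on the probability of drawing a poor code for every fixed error level $\delta$, and indeed for all $\delta\geq2^{-\gamma n}$ with fixed $\gamma<\min\{\epsilon,R-r\}$. Their statement places no lower limit on $\delta$. We show that one is needed, and that the threshold $\min\{\epsilon,R-r\}$ cannot be raised in general.
\end{abstract}

\section{Introduction}

How much harm an adversary can do to a codeword depends on how much of the codeword it sees. The binary adversarial wiretap channel ($\AWTC$) makes this dependence explicit. A computationally unbounded adversary, who knows the code, reads $rn$ of the $n$ transmitted bits and then flips up to $pn$ bits, choosing both sets of positions. In the \textit{less noisy region}, given by $p<1/2$ and $r<1-H_2(p)$ with $H_2$ the binary entropy function, fully random codes attain every rate below the capacity $1-H_2(p)$ of the binary symmetric channel \cite{Wang,DJL}. Such codes take exponential space to describe.

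Ruzomberka, Nikbakht, Brinton and Poor \cite{RNBP} proved that the same rates are attained by random pseudolinear codes, which have short descriptions and efficient encoders. In this article we give a short, elementary proof of their theorem.

\subsection{Pseudolinear Codes}\label{sec:pl}

The construction is due to Guruswami and Indyk \cite{GI}. Fix $k\geq2$ and a parity check matrix $H$, with $m=O(kRn)$ rows, of a binary linear code of length $2^{Rn}-1$ and minimum distance at least $k+1$. Thus any $k$ or fewer columns of $H$ are linearly independent. Label the columns $h(u)$ by the nonzero messages $u\in\{0,1\}^{Rn}$, and put $h(0)=0$. Each matrix $G\in\{0,1\}^{n\times m}$ then gives an $(n,Rn,k)$ \textit{pseudolinear (PL) code}, with codewords
\[
X(u)=G\,h(u).
\]
A \textit{random} PL-code has $G$ uniform. For $k=4$, the double-error-correcting BCH code gives $h(u)=(u,u^3)$, with the cube taken in the field of $2^{Rn}$ elements \cite{MS}.

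\subsection{Results}

As in \cite{RNBP}, the message is uniform and the receiver decodes to a nearest codeword.

\begin{theoremA}[Informal Version of Theorem \ref{thm:main} and Corollary \ref{cor:rnbp}]
Fix $p<1/2$, $\epsilon>0$ and $r<R=1-H_2(p)-\epsilon$, and fix $0<\gamma<\min\{\epsilon,R-r\}$. For every $k\geq4$, with probability $1-2^{-\Omega(n^2)}$ a random $(n,Rn,k)$ PL-code has average decoding error at most $2^{-\gamma n}$ against every adversary on the $\AWTC$.
\end{theoremA}

The theorem of \cite{RNBP} gives probability $1-2^{-\Omega(n)}$ when $k$ is a sufficiently large multiple of $1/\epsilon$, and its authors ask whether so large a $k$ is necessary. By Theorem A it is not: the encoder $u\mapsto G(u,u^3)$, described by $2Rn^2$ bits, works for every $\epsilon$. Corollary \ref{cor:rnbp} derives the explicit probability bound of \cite{RNBP}. That bound is printed for all $\delta>0$, but it can fail for very small error levels $\delta$, so the corollary carries a lower limit on $\delta$ (see Remark \ref{rem:delta}). The Appendix, which the proof does not use, shows that neither the threshold for $\gamma$ nor the condition $k\geq4$ can be improved in general.

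\subsection{Related Work \& Discussion}

Capacity-achieving random codes for $r=0$ are analyzed in \cite{CN,Langberg,GS}, and for $r>0$ in \cite{Wang,DJL}. Secrecy of PL-codes is studied in \cite{RNBLP}. The only earlier proof of the present theorem that we know is the one in \cite{RNBP}. It covers the pairs of messages by $10n$ bipartitions, shows that no observation is consistent with too many messages, conditions on the observed rows of $G$, and optimizes an entropy expression to bound a conditional mean. It then applies a new concentration inequality for variables that are $k$-wise independent over every forest. None of these steps is needed here.

The ingredients of our proof have earlier sources. The reduction to one observation and one error string is that of \cite[Lemma 4]{RNBP}, which follows Langberg \cite{Langberg}; we reprove it in a few lines. Applying Markov's inequality to a count of tuples is the method of Schmidt, Siegel and Srinivasan \cite{SSS}, also used in \cite{RNBP}. Growing a tuple one term at a time, according to its overlap with earlier terms, is familiar from subgraph counts \cite{JOR}, and our chains are a linear-algebraic relative of the leaf-by-leaf ordering of a forest in \cite[Lemma 10]{RNBP}. Restricting attention to linearly independent vectors is the device of Zyablov and Pinsker \cite{ZP} for list-decoding random linear codes.

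Non-linearity enters only through the classical fact that the pairwise sums of the vectors $h(u)$ are distinct. This plays a role like that of algebraic manipulation detection codes \cite{CDFPW}, which are composed with linear list-decodable codes in \cite{GS} for $r=0$ and in \cite{WSN} over large alphabets. Like \cite{RNBP}, we do not provide an efficient decoder.

\section{Preliminaries and Formal Results}

\subsection{Notation}

Vectors are added over $\mathbb{F}_2$. Throughout,
\[
p\in[0,1/2),\qquad r\in[0,1-H_2(p)),\qquad \epsilon\in(0,1-H_2(p)-r),\qquad R=1-H_2(p)-\epsilon,
\]
and $Rn$ and $rn$ are taken to be integers. We write $N=2^{Rn}$ for the number of messages and $L=2^{(R-r)n}$. Let $\cB$ be the set of $n$-bit strings of weight at most $pn$, and let $\beta=|\cB|/2^n$. The standard estimate $|\cB|\leq2^{H_2(p)n}$ \cite{MS} gives
\begin{equation}\label{eq:vol}
N\beta\leq2^{-\epsilon n}.
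\end{equation}
The restriction of a string $x$ to a coordinate set $\cZ$ is $\cZ(x)$. The symbols $\PC$ and $\EC$ refer to a random PL-code $\mathcal{C}$, that is, to uniform $G$ with $H$ fixed.

\subsection{Coding Scheme}

\textit{Encoding:} Alice sends $X(U)$, where $U$ is uniform on $\{0,1\}^{Rn}$.

\textit{Model of the AWTC:} Knowing $\mathcal{C}$, the adversary selects a set $\cZ$ of $rn$ coordinates, observes $z=\cZ(X(U))$, and selects $e\in\cB$. Both selections may be randomized.

\textit{Decoding:} Bob outputs a message whose codeword is nearest to $X(U)+e$, with ties broken by any fixed rule.

\textit{Probability of Decoding Error:} $\Perr$ is the probability that Bob's output differs from $U$, maximized over the adversary's strategies.

We use two facts about the code.

\begin{lemma}\label{lem:facts}
(a) If $a_1,\dots,a_j\in\mathbb{F}_2^m$ are linearly independent, then $Ga_1,\dots,Ga_j$ are independent and uniform.

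(b) If $k\geq4$, the sums $h(u)+h(v)$, taken over unordered pairs of distinct messages, are nonzero and distinct. In particular, $h$ is injective.
\end{lemma}

\begin{proof}
(a) Take the $a_i$ as the first columns of an invertible matrix $A$. Then $GA$ is uniform because $G$ is.

(b) The sum of $h$ over a set of two or four messages is a sum of between one and four columns of $H$, so it is nonzero. Apply this to a pair, and to the symmetric difference of two different pairs.
\end{proof}

\subsection{Formal Results}

\begin{theorem}\label{thm:main}
Let $k\geq4$ and $\delta\in(0,1]$. For every integer $t\geq1$ with $2\cdot4^t\leq\delta L$, a random $(n,Rn,k)$ PL-code satisfies
\[
\PC\big(\Perr>\delta\big)\leq2^{(1+H_2(p)+r)n}\left(\frac{3\cdot2^{-\epsilon n}}{\delta}\right)^{t}.
\]
\end{theorem}

The choice $t=\lfloor k/2\rfloor$ gives the bound of \cite[Theorem 1]{RNBP}, and the choice $t=\Theta(n)$ gives Theorem A.

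\begin{corollary}\label{cor:rnbp}
For every $k\geq2$, the inequality
\begin{equation}\label{eq:rnbp}
\PC\big(\Perr>\delta\big)\leq\frac{c_k(10n)^{1+\lfloor k/2\rfloor}}{\delta}\,2^{(1+H_2(p)+r-\lfloor k/2\rfloor\frac{\epsilon}{2})n}
\end{equation}
holds in each of the following cases.

(a) The blocklength $n$ is arbitrary, $\delta\geq\max\{2^{-\epsilon n/2},\,n2^{-(R-r)n}\}$, and $c_k=2^{k2^k}$.

(b) A number $0<\gamma<\min\{\epsilon,R-r\}$ is fixed, $n$ is sufficiently large in terms of $p,r,\epsilon,\gamma,k$, the error level satisfies $\delta\geq2^{-\gamma n}$, and $c_k=1$. In this case, if $k\geq4$, the left side of \eqref{eq:rnbp} is $2^{-\Omega(n^2)}$.
\end{corollary}

\begin{remark}\label{rem:delta}
In \cite{RNBP}, inequality \eqref{eq:rnbp} is stated with no lower limit on $\delta$. In that generality it is false, by Proposition \ref{prop:limits}(a). The last step of the proof there \cite[Lemma 11]{RNBP} divides by $\binom{\delta L/(10n)}{\lfloor k/2\rfloor}$. For $k\geq4$ this requires $\delta L>10n$, and it produces a factor $\delta^{-\lfloor k/2\rfloor}$ rather than $\delta^{-1}$, so the resulting estimate is vacuous for $\delta\leq2^{-\epsilon n/2}$. Case (a) thus establishes \eqref{eq:rnbp} as printed wherever that argument gives a nontrivial bound. Case (b) extends it to all exponents below the threshold of Proposition \ref{prop:limits}(a).
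\end{remark}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Overview of Proof of Theorem \ref{thm:main}}

Fix a set $\cZ$ of $rn$ coordinates, an observation $z\in\{0,1\}^{rn}$ and an error string $e\in\cB$. Call an ordered pair $(u,v)$ of distinct messages \textit{bad} if
\[
\cZ(X(u))=z\qquad\text{and}\qquad X(u)+e+X(v)\in\cB.
\]
Let $D=D(\cZ,z,e)$ be the number of messages that occur as the first entry of a bad pair. We want $D\leq\delta L$. To show this, we count sequences of bad pairs in which every pair involves fresh randomness from $G$.

\begin{definition}
The \emph{span} of a sequence of pairs $(u_1,v_1),\dots,(u_j,v_j)$ is the linear span of all the vectors $h(u_i)$ and $h(v_i)$. The empty sequence is the \emph{chain} of length $0$, and its span is $\{0\}$. A chain of length $j+1$ is a chain of length $j$, with span $W$ say, followed by a pair $(u,v)$ such that
\begin{equation}\label{eq:chain}
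h(u)\notin W\qquad\text{and}\qquad h(u)+h(v)\notin W.
\end{equation}
A chain is \emph{bad} if all its pairs are bad. Let $T_j$ be the number of bad chains of length $j$, so that $T_0=1$.
\end{definition}

Being a chain does not depend on $G$; only being bad does. We show that a large $D$ forces a large $T_t$ (Lemma \ref{lem:many}), whereas $T_t$ is small on average (Lemma \ref{lem:few}). Both proofs use that the span $W$ of a chain of length $j<t$ has $|W|\leq4^{t-1}$.

\subsection{Detailed Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:many}
If $D\geq4^t$, then $T_t\geq(D-4^t)^t$.
\end{lemma}

\begin{proof}
Take a bad chain of length $j<t$ with span $W$. By Lemma \ref{lem:facts}(b), at most $|W|$ messages $u$ have $h(u)\in W$, and at most $2|W|$ messages $u$ have $h(u)+h(v)\in W$ for some $v\neq u$. Every bad pair that starts with any other message satisfies \eqref{eq:chain}. So the chain has at least $D-3|W|\geq D-4^t$ bad extensions, and $T_{j+1}\geq(D-4^t)T_j$.
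\end{proof}

\begin{lemma}\label{lem:few}
$\EC[T_t]\leq\big((L+4^t)2^{-\epsilon n}\big)^t$.
\end{lemma}

\begin{proof}
Take a chain of length $j<t$ with span $W$, and condition on the values of $G$ on a basis of $W$. These values determine whether the chain is bad. The pairs $(u,v)$ satisfying \eqref{eq:chain} are of two kinds, and Lemma \ref{lem:facts}(a) applies to each.
\begin{itemize}
\item If $h(v)\notin W$, then none of $h(u)$, $h(v)$, $h(u)+h(v)$ lies in $W$. Hence $h(u)$, $h(v)$ and the basis of $W$ are linearly independent, so $X(u)$ and $X(v)$ are conditionally independent and uniform. The pair is bad with probability $2^{-rn}\beta$. There are at most $N^2$ such pairs.
\item If $h(v)\in W$, then $X(v)$ is determined and $X(u)$ is conditionally uniform. The pair is bad with probability at most $\beta$. Since $h$ is injective, there are at most $N|W|\leq4^tN$ such pairs.
\end{itemize}
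The conditional expected number of bad pairs extending the chain is therefore at most
\[
N^22^{-rn}\beta+4^tN\beta=(L+4^t)N\beta\leq(L+4^t)2^{-\epsilon n},
\]
by \eqref{eq:vol}. Multiplying by the probability that the chain is bad and summing over chains gives $\EC[T_{j+1}]\leq(L+4^t)2^{-\epsilon n}\,\EC[T_j]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $4^t\leq\delta L/2\leq L/2$, the two lemmas and Markov's inequality give
\[
\PC(D>\delta L)\leq\PC\big(T_t\geq(\delta L/2)^t\big)\leq\left(\frac{(3L/2)\,2^{-\epsilon n}}{\delta L/2}\right)^t=\left(\frac{3\cdot2^{-\epsilon n}}{\delta}\right)^t.
\]
There are at most $2^{(1+r+H_2(p))n}$ triples $(\cZ,z,e)$. By a union bound, it remains to check that $\Perr\leq\delta$ whenever $D\leq\delta L$ for all of them.

A randomized strategy is a mixture of deterministic ones, so let the adversary use a fixed set $\cZ$ and a fixed map $z\mapsto e(z)$. Suppose that a message $u$ produces the observation $z$ and is decoded as $v\neq u$. Then $X(v)$ is at least as close to $X(u)+e(z)$ as $X(u)$ is, so $(u,v)$ is bad for $(\cZ,z,e(z))$. Hence at most
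\[
\sum_zD(\cZ,z,e(z))\leq2^{rn}\delta L=\delta N
\]
messages are decoded incorrectly.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rnbp}]
If $\delta\geq1$, the left side of \eqref{eq:rnbp} is $0$. If $\delta<1$ and $k\leq3$, the right side exceeds $1$. So let $\delta<1$ and $k\geq4$.

(a) If $n<2^{k+1}$, the choice of $c_k$ makes the right side exceed $1$. Otherwise $t=\lfloor k/2\rfloor$ satisfies $2\cdot4^t\leq n\leq\delta L$. Theorem \ref{thm:main} then gives \eqref{eq:rnbp}, because $3\cdot2^{-\epsilon n}/\delta\leq10n\,2^{-\epsilon n/2}$.

(b) Take $t=\lfloor((R-r-\gamma)n-1)/2\rfloor$. Theorem \ref{thm:main} bounds the left side by $2^{2n}\big(3\cdot2^{-(\epsilon-\gamma)n}\big)^t=2^{-\Omega(n^2)}$, while the right side is at least $2^{-kn}$.
\end{proof}

\appendix[The Restrictions on $\delta$ and $k$]

\begin{proposition}\label{prop:limits}
Let $p=1/3$, fix rationals $0<r<R<1-H_2(1/3)$, and let $n\to\infty$ with $n/3$, $rn$ and $Rn$ integers.

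(a) For every $k\geq3$, $\EC[\Perr]\geq2^{-\min\{\epsilon,R-r\}n-o(n)}$. Consequently, if $\gamma>\min\{\epsilon,R-r\}$ and $k$ is a sufficiently large constant, then \eqref{eq:rnbp} fails at $\delta=2^{-\gamma n}$ for all large $n$, whatever the value of $c_k$.

(b) For $k\in\{2,3\}$ there is a choice of $H$ for which every $G$ gives $\Perr\geq1/2-1/N$.
\end{proposition}

\begin{proof}
We use two observations. First, among any three $n$-bit strings some two are within distance $2n/3$, since each coordinate contributes at most $2$ to the sum of the three distances. Those two strings lie within distance $n/3$ of a common word. Second, a sum $Y$ of pairwise independent indicators with mean $\mu>0$ satisfies $\mathbb{P}(Y>0)\geq\mu^2/\mathbb{E}[Y^2]\geq\mu/(1+\mu)$, by the Cauchy--Schwarz inequality.

(a) Let the adversary add a fixed $e$ of weight $n/3$, and let $u\neq0$. Given $X(u)$, the codewords $X(v)$ with $v\notin\{0,u\}$ are uniform and pairwise independent, by Lemma \ref{lem:facts}(a). A ball of radius $n/3-1$ has $2^{H_2(1/3)n-o(n)}$ points, so the expected number of these codewords within that distance of $X(u)+e$ is $2^{-\epsilon n-o(n)}$. Any one of them causes an error. By the second observation, $\EC[\Perr]\geq2^{-\epsilon n-o(n)}$.

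Next, call a message \textit{vulnerable} if some $e\in\cB$ causes it to be decoded incorrectly. By the first observation, all but at most two messages are vulnerable. Fix $\cZ$, and let $K$ be the number of distinct strings $\cZ(X(u))$. For each observation, the adversary attacks one vulnerable message consistent with it, if there is one. This gives $\Perr\geq(K-2)/N$. Each $z$ occurs as some $\cZ(X(u))$ with probability at least $1/2$, by the second observation with $\mu=(N-1)2^{-rn}\geq1$. Hence
\begin{equation}\label{eq:lower}
\EC[\Perr]\geq\frac{1}{2L}-\frac{2}{N},
\end{equation}
which is $2^{-(R-r)n-o(n)}$. This proves the first claim.

If $\delta=2^{-\gamma n}$ and $\lfloor k/2\rfloor\epsilon/2>2+2\gamma$, the right side of \eqref{eq:rnbp} is at most $\delta$ for large $n$. Then \eqref{eq:rnbp} would give $\EC[\Perr]\leq2\delta$, contradicting the first claim.

(b) Take $h(u)=(1,u)$ for $u\neq0$. Any three of these columns are linearly independent. Applying the first observation to the codewords of three nonzero messages gives $d\neq0$ and $e,e'\in\cB$ with $G(0,d)=e+e'$. For every $u\notin\{0,d\}$ we then have $X(u)+e=X(u+d)+e'$, so Bob errs either on $u$ under $e$ or on $u+d$ under $e'$. One of the two error strings therefore defeats at least $(N-2)/2$ messages.
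\end{proof}

Inequality \eqref{eq:lower} also shows that a constant $\delta$ requires $n$ to be large in terms of $R-r$. With $r=R-1/n$ it gives $\EC[\Perr]\geq1/4-o(1)$, which contradicts \eqref{eq:rnbp} at $\delta=1/8$ when $k$ is a large constant.

\end{document}
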